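\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pE}{\widetilde{\mathbf E}}
\newcommand{\E}{\mathbf E}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\one}{\mathbf 1}
\newcommand{\TT}{\mathcal T}
\newcommand{\BB}{\mathcal B}
\newcommand{\FF}{\mathcal F}

\begin{document}
\pagestyle{headings}

\title{PAC Estimates of Mixtures of Trees and Bayesian Networks
in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A classifier built from estimated label class distributions is close to
optimal when the estimates are accurate. It remains to say which
distributions can be estimated efficiently. We consider mixtures of $k$
tree-structured distributions on $n$ variables, where each component has
its own unknown tree and all conditional probabilities are at least
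$\gamma$. We estimate any such mixture to within $\epsilon$, in $L_1$
distance or KL-divergence, in time
$\exp(\mathrm{poly}(\log(nk/\epsilon),1/\gamma))$. No assumption is made
on separation, rank, mixing weights, degrees or decay of correlations.
The same holds for mixtures of Bayesian networks of bounded in-degree
whose unknown graphs respect a known order. For statistical query
algorithms, quasi-polynomial time is necessary. The main step recovers
the tree of a component, apart from edges of small total weight, when
that component supplies only a small fraction of the data and the rest
of the data is arbitrary.
\end{abstract}

{\bf keywords.} mixtures of trees, Bayesian networks, density estimation,
plug-in classifier, sum of squares

\section{Introduction}

We study classifiers that fit a probabilistic model to each label class
and then apply Bayes' rule to the fitted models. Palmer and
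Goldberg~\cite{PG} bound the risk of such a classifier by the $L_1$ error
or the KL-divergence of the models. Their bounds yield a learning
algorithm whenever the class distributions can be learned in the sense
of Kearns et al.~\cite{KMRRSS}, so the computational difficulty lies in
that unsupervised step.

Chow and Liu~\cite{CL} introduced tree-structured distributions for this
use, and showed how to fit a single tree. Meil\u{a} and Jordan~\cite{MJ}
proposed mixtures of trees, which let the pattern of dependence vary
between subpopulations, and fitted them by the EM heuristic. Guarantees
for these mixtures have needed strong conditions. The algorithm of
Anandkumar et al.~\cite{AHHK} requires small separators in the union of
the components' graphs, together with rank conditions.

Without such conditions, attention has centred on components with no
edges, that is, product distributions. Two components were handled
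in~\cite{FM,CGG}. For $k$ components Feldman, O'Donnell and
Servedio~\cite{FOS} obtained time $(n/\epsilon)^{O(k^3)}$, and Chen and
Moitra~\cite{CM} lowered the exponent to $O(k^2)$. We know of no
published algorithm for mixtures of trees that avoids rank and
separation conditions and is subexponential in $k$.

We give an algorithm that is quasi-polynomial in $n$, $k$ and
$1/\epsilon$ together (Theorem~\ref{thm:main}). Its one assumption is
that every conditional probability is at least $\gamma$, where $\gamma$
may be as small as an inverse polylogarithm. For example, the components
may be zero-field Ising models on $k$ different trees, with any degrees
and any constant bound on the couplings. The algorithm also handles
Bayesian networks of bounded in-degree and unbounded treewidth, provided
that they respect a known order of the variables. Near-optimal
classifiers then follow from~\cite{PG}.

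There are two steps. The first produces a list containing a rough
approximation to each component. This is list-decodable
learning~\cite{CSV}, and we use the sum-of-squares method, following work
on mixtures of concentrated distributions~\cite{HL,KSS}. The devices of
spreading out the sample weights and then conditioning on one of them
come from~\cite{KKK,RY}. The mean estimators of~\cite{HL,KSS} rely on
each component being concentrated in a known norm. Our components need
not be: in a star, the sum of the leaves can have variance of order
$n^2$, and the directions of large variance depend on the unknown tree.
Our new tool is a moment bound for a sum of local tests that compare two
unrelated trees (Lemma~\ref{lem:moment}). It leads to a point of the
spanning tree polytope, from which a good tree can be extracted.

The second step multiplies the rough approximations by sums of squares
of low-degree polynomials, chosen by maximum likelihood. Polynomial
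corrections to a reference density have been used for Gaussian
mixtures~\cite{DK,TH}, and so have positive semidefinite
models~\cite{PSD}, which go back at least to~\cite{MBR}.

\subsection{Notation and Terminology}

The variables are indexed by $V=[n]$ and the domain is $X=[b]^n$, where
$n,b\ge2$. Logarithms are natural unless a base is shown. As
in~\cite{PG},
\[
L_1(P,Q)=\sum_x|P(x)-Q(x)|,\qquad
I(P\|Q)=\sum_xP(x)\log\frac{P(x)}{Q(x)}.
\]

A {\em rule} for $v\in V$ is a pair $(C,q)$, where
$C\subseteq V\setminus\{v\}$ and $q(\cdot|x)$ is a distribution on $[b]$
that depends on $x$ only through $x_C$. The distance between two rules is
\[
\kappa(p,q)=\max_x\tfrac12L_1\bigl(p(\cdot|x),q(\cdot|x)\bigr).
\]

A {\em Bayesian network} of in-degree $\Delta\ge1$ consists of an order
on $V$ and a rule $(\pa(v),T_v)$ for each $v$, where $\pa(v)$ is a set of
at most $\Delta$ earlier variables. Its distribution is
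$T(x)=\prod_vT_v(x_v|x)$. It is {\em $\gamma$-positive} if all
$T_v(a|x)\ge\gamma$. In that case $b\le1/\gamma$, and every assignment to
$j$ variables has probability at least $\gamma^j$.

Let $\BB(\Delta,\gamma)$ be the class of $\gamma$-positive networks of
in-degree $\Delta$ with the order $1,\ldots,n$. Let $\TT(\gamma)$, the
class of {\em trees}, consist of the $\gamma$-positive networks of
in-degree 1 with any order. By adding parents that the rules ignore, we
may assume that the graph of a tree is a rooted spanning tree on $V$.

\subsection{Learning Framework}

The learner knows $n,b,k,\gamma,\Delta$ and parameters
$\epsilon,\delta\le1/2$, and draws independent samples from an unknown
distribution $P$. With probability $1-\delta$ it must return a
distribution within $\epsilon$ of $P$. The hypothesis need not be a
mixture of the same form as $P$.

We call a quantity {\em polylogarithmic} if it is at most
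$(\gamma^{-\Delta}L)^{O(1)}$, where $L=\log(nk/\epsilon\delta)$ and the
implied constant is absolute. For trees, $\Delta=1$. A quantity is
{\em quasi-polynomial} if its logarithm is polylogarithmic. In
Sections~\ref{sec:program}--\ref{sec:tree} we assume only that
$P\ge\alpha T$ pointwise, for one network $T$ and a known $\alpha\le1/2$.
There we take $L=\log(n/\alpha\delta)$.

The rough approximations will be of the following kind.

\begin{definition}
For distributions of full support, $T$ is {\em $K$-near} $Q$ if
\[
\E_Q\bigl[(T/Q)^t\bigr]\le e^{K(1+t^2)}\quad\text{for all real }t.
\]
\end{definition}

\section{Results}

Section~\ref{sec:program} describes a convex program and bounds its
error. Sections~\ref{sec:ordered} and~\ref{sec:tree} use it to locate a
single component, and Section~\ref{sec:fit} proves the main theorem.
Section~\ref{sec:lower} gives a lower bound, and
Section~\ref{sec:class} gives the consequences for KL-divergence and
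classification.

\subsection{Bounds on the Error of a Convex Program}
\label{sec:program}

Suppose that $P\ge\alpha T$. We treat two cases together. In the
{\em ordered case}, $T\in\BB(\Delta,\gamma)$ and we put $c=2\Delta$. In
the {\em tree case}, $T\in\TT(\gamma)$ has unknown graph $\tau$ and we put
$c=8$. Let $h=2\lfloor\log_2n\rfloor+2$. The following decomposition is
standard; compare~\cite{BH}.

\begin{lemma}\label{lem:blocks}
There are connected subsets $\blk(v)\ni v$ of $\tau$, one for each
$v\in V$, such that every vertex lies in at most $h$ of them, and the set
$\partial(v)$ of outside neighbours of $\blk(v)$ has size at most $3$.
\end{lemma}

\begin{proof}
Start with the set $V$. If the current set has at most two outside
neighbours, let $v$ be its centroid. If it has three, let $v$ be the
vertex common to the three paths between them, which lies in the set.
Call the current set $\blk(v)$, and continue with the components of
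$\blk(v)\setminus\{v\}$. After a step of the first kind, these have at
most half the size and at most three outside neighbours. After a step of
the second kind, they have at most two outside neighbours. So the size
halves at least once in every two steps.\qed
\end{proof}

\paragraph{The sample.}
Let $r=\lceil\gamma^{-c}\log(4(nb)^c)\rceil$ and $\beta=\alpha^r$. Let
$d$ be the least power of two with $2^d\ge16/\beta^2$, and put
\[
s=3d(c+1),\qquad \xi=(nb)^{-2s},\qquad
N=\bigl\lceil\xi^{-2}\log\bigl(8(nb+1)^s/\delta\bigr)\bigr\rceil .
\]
Then $\xi\le\min(\beta/4,\gamma/2)$ and $3\xi b^sn^{2d+1}\le1$.

Draw $N$ {\em batches} $(x^{i,1},\ldots,x^{i,r})$ from $P$. We may regard
each point as coming from $T$ with probability $\alpha$. Let $G$ be the
unknown set of batches that come entirely from $T$. Let $\FF$ be the
known set of batches in which every assignment to every set of at most
$c$ variables occurs. By the choice of $r$, a batch in $G$ belongs to
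$\FF$ with probability at least $3/4$. For $w\in\{0,1\}^N$ write
\[
\Av_w[F]=\frac1{Nr}\sum_{i=1}^Nw_i\sum_{l=1}^rF(x^{i,l}),
\]
and write $\Av_G$ when $w$ is the indicator of $G$. By Hoeffding's
inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:sample}
|G\cap\FF|\ge\beta N/2\quad\text{and}\quad
\bigl|\Av_G[\one(x_U=y)]-\beta T(x_U=y)\bigr|\le\xi
\end{equation}
for all $|U|\le s$ and all $y$. We assume~(\ref{eq:sample}) from now on.

\paragraph{Registers.}
The unknowns of the program are {\em registers}, each with a finite set
of allowed contents. A {\em grid rule} has probabilities that are
multiples of $\xi$. Fix a map that rounds each distribution on $[b]$ to
this grid, changing each entry by at most $\xi$. In both cases there are
one-bit registers $w_1,\ldots,w_N$, intended to indicate $G$.

In the ordered case each $v$ has a register holding a grid rule $(C,q)$
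for $v$, with $C\subseteq[v-1]$, $|C|\le\Delta$ and entries at least
$\gamma/2$. Its intended content is the rounding of $T_v$. We say that
$u$ is {\em clear of} $v$ if $u<v$.

In the tree case each $u$ has a register $A(u)$, holding a set of at most
$h$ vertices that includes $u$. Its intended content is
$\{v:u\in\blk(v)\}$. We say that $u$ is {\em clear of} $v$ if
$v\notin A(u)$. There is also a register for each triple $(v,u,B)$ with
$u\ne v$, $B\subseteq V\setminus\{v\}$ and $|B|\le3$. It holds a grid
rule $(C,q)$ for $v$ with $B\cup\{u\}\subseteq C$ and $|C|\le8$. The
intended content has
\[
C=B\cup\partial(v)\cup\{u,u'\},
\]
where $u'$ is the neighbour of $v$ on the path to $u$ in $\tau$, and $q$
is the rounding of $T(x_v|x_C)$. If $uv$ is not an edge of $\tau$, then
$u'$ separates $u$ from $v$, so this $q$ does not depend on $x_u$.

For a rule $(C,q)$ for $v$, a set $U$ with $|U|\le2d(c+1)$, and values
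$a$ and $y$, consider the {\em residual}
\begin{equation}\label{eq:res}
\Av_w\bigl[(\one(x_v=a)-q(a|x))\,\one(x_{C\cup U}=y)\bigr].
\end{equation}

\begin{lemma}\label{lem:true}
Give the registers their intended contents, and let all of $U$ be clear
of $v$. Let $(C,q)$ be the rule $T_v$ in the ordered case. In the tree
case let $q=T(x_v|x_C)$ for any $C\supseteq\partial(v)$ with $|C|\le8$.
Then~(\ref{eq:res}) has absolute value at most $3\xi$, both for $q$ and
for its rounding.
\end{lemma}

\begin{proof}
We have $T(x_v|x_{C\cup U})=q$. In the tree case this is because
$\partial(v)$ separates $\blk(v)$ from the other vertices, and $U$ avoids
$\blk(v)$. So the function in~(\ref{eq:res}) has mean zero under $T$.
Two uses of~(\ref{eq:sample}) contribute $2\xi$, and rounding contributes
at most $\xi$.\qed
\end{proof}

\paragraph{The program.}
A function of the register contents has {\em depth} $j$ if a decision
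tree computes it by reading at most $j$ registers. It has {\em degree}
$j$ if it is a linear combination of such functions. An {\em event} is
the indicator that specified registers have specified contents. Put
$m=50(c+1)d$. We seek a linear functional $\pE$ on the functions of degree
$2m$ that minimizes $\sum_{i\in\FF}(\pE w_i)^2$, subject to the following.

\begin{enumerate}
\item[(P1)] $\pE1=1$, and $\pE H^2\ge0$ for all $H$ of degree $m$.
\item[(P2)] $\sum_{i\in\FF}\pE w_i\ge\beta N/2$.
\item[(P3)] Let $\chi$ be an event on at most $m$ registers that puts
$(C,q)$ in a rule register for $v$ and makes all of $U$ clear of $v$.
Then $\pE[\chi\cdot(3\xi\pm R)]\ge0$ for each corresponding residual $R$
in~(\ref{eq:res}).
\item[(P4)] (Tree case only.) For each $i$ there is a vector $z^i$, equal
to $\pE w_i$ times a point of the spanning tree polytope of the complete
graph on $V$, such that for all $(v,u,B)$,
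\[
z^i_{uv}\ge\pE\bigl[w_i\,
\one(\text{the rule in register $(v,u,B)$ depends on }x_u)\bigr].
\]
\end{enumerate}

Evaluation at the intended contents is feasible,
by~(\ref{eq:sample}) and Lemma~\ref{lem:true}. The program is convex and
has quasi-polynomial size. The spanning tree polytope has an efficient
separation oracle, so the ellipsoid method applies~\cite{GLS}. We treat
the solution as exact. The values of $\pE$ on events lie in $[0,1]$, and
the coefficients in the derivations below are at most exponential in the
size of the program, so the method can make numerical error negligible.
When $\pE w_i>0$, write $\pE_i[F]=\pE[w_iF]/\pE w_i$.

Write $F\preceq F'$ if $F'-F$ is a sum of terms of two kinds: products
$\phi H^2$, where $\phi\ge0$ has depth $m/2$ and $H$ has degree $m/2$,
and nonnegative multiples of the functions in (P3). Since $\phi$ is a
nonnegative combination of events, and an event equals its square,
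$F\preceq F'$ implies $\pE F\le\pE F'$. The depths and degrees used below
are all at most $40d$. We will use the relation
\begin{equation}\label{eq:power}
(H_1+\cdots+H_j)^e\preceq j^{e-1}(H_1^e+\cdots+H_j^e)
\end{equation}
for $e$ a power of two. It follows by repeatedly squaring the
Cauchy--Schwarz inequality.

\paragraph{Comparison with $T$.}
The remaining definitions depend on $T$ and are used only in the
analysis. In the ordered case, let $\rho_v$ be the register of $v$ and let
$p_v=T_v$. In the tree case $v$ ranges over the non-root vertices. Let
$\rho_v$ be the register $(v,\pa(v),\partial(v))$ and let
$p_v=T(x_v|x_{C_v})$. In both cases $(C_v,q_v)$ denotes the content of
$\rho_v$. Define
\[
\kappa_v=\kappa(p_v,q_v),\qquad S=\sum_v\kappa_v^2 .
\]
Our aim is to bound $S$. Let
$\sigma_v(a,x)=\frac12\mathrm{sign}(p_v(a|x)-q_v(a|x))$, and put
\begin{align*}
\theta_v(x)&=\sigma_v(x_v,x)-\sum_aq_v(a|x)\sigma_v(a,x),
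& Z&=\sum_v\kappa_v\theta_v,\\
\theta^*_v(x)&=\sigma_v(x_v,x)-\sum_ap_v(a|x)\sigma_v(a,x),
& Z^*&=\sum_v\kappa_v\theta^*_v .
\end{align*}
For fixed $x$, the numbers $\kappa_v\in[0,1]$ and
$\theta_v,\theta_v^*\in[-1,1]$ are functions of the single register
$\rho_v$. Given its content, they depend on $x$ through the set
$D_v=\{v\}\cup C_v\cup\pa(v)$, which has at most $c+1$ elements.

\begin{lemma}\label{lem:moment}
With $\Lambda=(18dh)^2$,
\[
\Av_w[Z^{2d}]\preceq2\Lambda^d(1+S)^d\quad\text{and}\quad
\Av_G[(Z^*)^{2d}]\preceq2\Lambda^d(1+S)^d .
\]
\end{lemma}

\begin{proof}
We prove the first relation. The second has the same proof, with the
rules $p_v$ in place of $q_v$, the intended sets $A(u)$ in place of the
registers $A(u)$, and Lemma~\ref{lem:true} in place of (P3).

Let $\chi$ be an event that fixes $\rho_v$ and makes $U$ clear of $v$,
where $|U|\le2d(c+1)$ and $D_v\subseteq\{v\}\cup C_v\cup U$. Let $F$ be a
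function of $x_U$ with $|F|\le1$. On $\chi$, the average
$\Av_w[\theta_vF]$ is a combination of at most $b^s$ residuals, with
coefficients in $[-1,1]$. Hence
\begin{equation}\label{eq:orth}
\chi\,\Av_w[\theta_vF]\preceq3\xi b^s\chi .
\end{equation}

{\em Ordered case.} We replace the $\theta_v$ by independent uniform signs
$e_v$, one at a time. Let
\[
H_v=\E_e\Bigl(\sum_{u\le v}\kappa_u\theta_u+\sum_{u>v}\kappa_ue_u\Bigr)^{2d},
\qquad
M_v=\sum_{u<v}\kappa_u\theta_u+\sum_{u>v}\kappa_ue_u .
\]
For fixed $x$ and fixed content of $\rho_v$, convexity shows that
\[
\tfrac{1+\theta_v}2(t+\kappa_v)^{2d}+\tfrac{1-\theta_v}2(t-\kappa_v)^{2d}
-(t+\kappa_v\theta_v)^{2d}
\]
is a nonnegative polynomial in the one variable $t$. It is therefore a
sum of squares. Substituting $t=M_v$ gives
\[
H_v\preceq H_{v-1}+\tfrac12\theta_v\,
\E_e\bigl[(M_v+\kappa_v)^{2d}-(M_v-\kappa_v)^{2d}\bigr].
\]
The factor multiplying $\theta_v$ expands into at most $n^{2d}$ products.
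Each is bounded by 1 and contains at most $2d-1$ factors $\theta_u$, all
with $u<v$. Once its registers are read, such a product depends only on
variables before $v$, so~(\ref{eq:orth}) applies. Averaging over the
sample and summing over $v$,
\[
\Av_w[Z^{2d}]\preceq\E_e\Bigl(\sum_v\kappa_ve_v\Bigr)^{2d}+3\xi b^sn^{2d+1}
\preceq(2d)^dS^d+1 .
\]
In the last step, a monomial survives the expectation only if its $2d$
factors can be grouped into equal pairs, and there are at most $(2d)^d$
pairings.

{\em Tree case.} Let $\Gamma(v)=\bigcup_{u\in D_v}A(u)$. This set has at
most $9h$ elements and is found by reading at most 10 registers. Expand
$Z^{2d}$ over tuples $(v_1,\ldots,v_{2d})$, and for each tuple read the
registers that determine all the $\Gamma(v_j)$.

Suppose that some position $j$ has $v_j\notin\Gamma(v_{j'})$ for all
$j'\ne j$. Then $U=\bigcup_{j'\ne j}D_{v_{j'}}$ is clear of $v_j$,
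and~(\ref{eq:orth}) bounds the term by $3\xi b^s$. Otherwise there is a
map $\psi:[2d]\to[2d]$ without fixed points such that
$v_j\in\Gamma(v_{\psi(j)})$ for all $j$, and we bound the term by
$\prod_j\kappa_{v_j}$. Thus
\begin{equation}\label{eq:maps}
\Av_w[Z^{2d}]\preceq1+\sum_\psi\ \sum_{v_1,\ldots,v_{2d}}\ \prod_j
\kappa_{v_j}\one\bigl(v_j\in\Gamma(v_{\psi(j)})\bigr).
\end{equation}

Fix $\psi$. The inner sum factorizes over the connected components of the
graph with arcs $j\to\psi(j)$. A component $J$ contains a cycle, on which
we choose distinct positions $j_1,j_2$. Then
\[
\prod_{j\in J}\kappa_{v_j}\le
\tfrac12\bigl(\kappa_{v_{j_1}}^2+\kappa_{v_{j_2}}^2\bigr).
\]
For the term with $j_1$, discard the indicator belonging to $j_1$. The
remaining arcs form a tree directed towards $j_1$. Sum out the other
positions, starting from the leaves, each time using
$\sum_{v'}\one(v'\in\Gamma(v))\le9h$. Treat $j_2$ in the same way. It
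follows that the factor of $J$ is at most $(9h)^{|J|}S$.

At each of these steps, the two sides and their difference are sums of
nonnegative functions of depth at most $10|J|$. So the bounds for
different components may be multiplied. There are at most $d$ components
and at most $(2d)^{2d}$ maps $\psi$. Hence the right side
of~(\ref{eq:maps}) is $\preceq1+(18dh)^{2d}(1+S)^d$.\qed
\end{proof}

\begin{theorem}\label{thm:compare}
Let $K=(72rdh)^2$, a polylogarithmic quantity. There is a batch $i$ with
$\pE w_i\ge\beta^2/8$ and $\pE_iS\le K$.
\end{theorem}

\begin{proof}
Let $W=N^{-1}\sum_{i\in G\cap\FF}w_i$. Moving $\pE$ towards the intended
solution cannot decrease the objective. Together with (P2), this gives
\begin{equation}\label{eq:overlap}
\pE W\ge N^{-1}\sum_{i\in\FF}(\pE w_i)^2\ge\beta^2/4 .
\end{equation}

By definition,
$\theta_v(x)-\theta^*_v(x)=\frac12L_1(p_v(\cdot|x),q_v(\cdot|x))$. This is
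nonnegative and depends on at most $c$ variables. In a batch $i\in\FF$ it
therefore equals $\kappa_v$ at some point, whatever the content of
$\rho_v$. So $\sum_l(Z-Z^*)(x^{i,l})$ exceeds $S$ by a sum of nonnegative
functions of single registers. Using~(\ref{eq:power}),
\[
w_iS^{2d}\preceq w_i\Bigl(\sum_l(Z-Z^*)(x^{i,l})\Bigr)^{2d}
\preceq(2r)^{2d-1}\sum_l\bigl(w_iZ^{2d}+(Z^*)^{2d}\bigr)(x^{i,l}).
\]
Sum over $i\in G\cap\FF$, divide by $N$, and apply
Lemma~\ref{lem:moment} and then~(\ref{eq:power}). With
$K_0=8r^2\Lambda=K/2$ we obtain
\[
WS^{2d}\preceq2(4r^2\Lambda)^d(1+S)^d\preceq K_0^d(1+S^d).
\]
Multiplying by $W$ gives $(WS^d)^2\preceq K_0^d(1+WS^d)$. By
Cauchy--Schwarz, $\mu=\pE[WS^d]$ satisfies $\mu^2\le K_0^d(1+\mu)$, so
$\mu\le2K_0^d$.

By~(\ref{eq:overlap}), the batches with $\pE w_i\ge\beta^2/8$ contribute
at least $\beta^2/8$ to $\pE W$. One of them therefore has
\[
\pE_iS^d\le16K_0^d/\beta^2\le K^d .
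\]
Repeated use of Cauchy--Schwarz gives $(\pE_iS)^d\le\pE_iS^d$.\qed
\end{proof}

\subsection{Locating a Component whose Order is Known}
\label{sec:ordered}

We first relate distances between rules to nearness of distributions.

\begin{lemma}\label{lem:near}
(a) If $T$ and $Q$ are $\gamma$-positive networks with the same order, and
$\sum_v\kappa(T_v,Q_v)^2\le K$, then $T$ is $(K/\gamma^2)$-near $Q$.

(b) If $T$ and $Q$ are both $K$-near $M$, then $T$ is $6K$-near $Q$.
\end{lemma}

\begin{proof}
(a) Fix the variables before $v$, draw $x_v$ from $Q_v$, and let
$Y=\log(T_v/Q_v)$. Then $|Y|\le\lambda$, where
$\lambda=\kappa(T_v,Q_v)/\gamma$. Hoeffding's lemma gives
$\E e^{tY}\le\exp(t\E Y+t^2\lambda^2/2)$. Since $\E e^Y=1$, the case $t=1$
and Jensen's inequality show that $-\lambda^2/2\le\E Y\le0$. Hence
$\E e^{tY}\le e^{\lambda^2(1+t^2)}$. Now sum out the variables from last
to first.

(b) We have $\E_Q(T/Q)^t=\E_M[(T/M)^t(Q/M)^{1-t}]$. By Cauchy--Schwarz
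this is at most $\exp(K(1+2t^2+2(1-t)^2))\le e^{6K(1+t^2)}$.\qed
\end{proof}

\begin{theorem}\label{thm:ordered}
Suppose that $P\ge\alpha T$ with $T\in\BB(\Delta,\gamma)$. In
quasi-polynomial time we can list members of $\BB(\Delta,\gamma/2)$ so
that, with probability $1-\delta$, some listed $Q$ and $T$ are $K'$-near
each other, where $K'$ is polylogarithmic. The number of samples is at
most $\alpha^{-E}$, where $E$ is polylogarithmic and does not depend on
$\alpha$.
\end{theorem}

\begin{proof}
Solve the program for the ordered case. For each $i$ with
$\pE w_i\ge\beta^2/8$, the functional $\pE_i$ defines a probability
distribution on the contents of each single register. Draw the rule of
each $v$ from its distribution and list the resulting network. Do this
$\lceil\log_2(2/\delta)\rceil$ times.

For the batch in Theorem~\ref{thm:compare}, each draw has
$\sum_v\kappa(T_v,Q_v)^2\le2K$ with probability at least $1/2$. Now apply
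Lemma~\ref{lem:near}(a). The bound on the sample size $Nr$ holds because
$d=O(r\log(1/\alpha))$ and $r$ does not depend on $\alpha$.\qed
\end{proof}

\subsection{Locating a Tree of Unknown Structure}
\label{sec:tree}

For a non-root vertex $v$ of $T\in\TT(\gamma)$, define the {\em strength}
of the edge to its parent by
\[
\omega_v=\max_{x,x'}\tfrac12L_1\bigl(T_v(\cdot|x),T_v(\cdot|x')\bigr).
\]
The sum $\sum_v\omega_v^2$ can be of order $n$. We recover all but a
polylogarithmic amount of it.

\begin{theorem}\label{thm:structure}
Suppose that $P\ge\alpha T$ with $T\in\TT(\gamma)$. In quasi-polynomial
time we can list spanning trees on $V$ so that, with probability
$1-\delta$, some listed $\hat\tau$ satisfies
\[
\sum_{v:\ \{v,\pa(v)\}\notin\hat\tau}\omega_v^2\le16\gamma^{-14}K .
\]
\end{theorem}

\begin{proof}
Solve the program for the tree case. For each $i$ with
$\pE w_i\ge\beta^2/8$, write $z^i/\pE w_i$ as a convex combination of at
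most $n^2$ spanning trees~\cite{GLS}, and list these trees.

Let $u=\pa(v)$. We claim that $\kappa_v\ge\gamma^7\omega_v/4$ whenever
$q_v$ does not depend on $x_u$. Since $u\in C_v$, Bayes' rule gives
\[
p_v(a|x)\propto T_v(a|x)\,\ell(a,x).
\]
Here $\ell(a,x)$ is the probability, given that variable $v$ takes the
value $a$, that the descendants of $v$ in $C_v$ take their values in $x$.
It lies in $[\gamma^7,1]$ and does not depend on $x_u$. Dividing by $\ell$
and renormalizing recovers $T_v$ from $p_v$, and this operation expands
$L_1$ distances by a factor of at most $2\gamma^{-7}$. So there are
$x,x'$, differing only at $u$, with
$\frac12L_1(p_v(\cdot|x),p_v(\cdot|x'))\ge\gamma^7\omega_v/2$. As
$q_v(\cdot|x)=q_v(\cdot|x')$, the claim follows.

Take $i$ from Theorem~\ref{thm:compare} and put $z=z^i/\pE w_i$. By (P4)
and the claim,
\[
\sum_v\omega_v^2(1-z_{v,\pa(v)})
\le\sum_v\omega_v^2\,\pE_i\bigl[\one(q_v\text{ ignores }x_{\pa(v)})\bigr]
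\le16\gamma^{-14}K .
\]
The left side is the average, over the convex combination for $z$, of
the quantity to be bounded.\qed
\end{proof}

\begin{theorem}\label{thm:tree}
Suppose that $P\ge\alpha T$ with $T\in\TT(\gamma)$. In quasi-polynomial
time we can list members of $\TT(\gamma^2/2)$ so that, with probability
$1-3\delta$, $T$ is $K''$-near one of them, where $K''$ is
polylogarithmic.
\end{theorem}

\begin{proof}
For each tree listed by Theorem~\ref{thm:structure}, choose a root and
order $V$ so that parents precede children. Run the algorithm of
Theorem~\ref{thm:ordered} for this order, on fresh samples, with
$\Delta=1$, positivity $\gamma^2$ and weight
$\alpha^\circ=\alpha e^{-R}/2$. We choose $R$ below.

Let $\hat\tau$ satisfy the bound of Theorem~\ref{thm:structure}. Form
$T^\circ$ from $T$ as follows: whenever $\{v,\pa(v)\}\notin\hat\tau$, let
$v$ use the distribution it would use if its parent had the value 1. This
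changes the rule by at most $\omega_v$. By Lemma~\ref{lem:near}(a), $T$ is
$K_1$-near $T^\circ$, where $K_1=16\gamma^{-16}K$.

The distribution $T^\circ$ is a product of positive functions on the
vertices and edges of $\hat\tau$. It is therefore a network of in-degree 1
in the order chosen for $\hat\tau$. In that order it is
$\gamma^2$-positive, because every assignment to two variables has
probability at least $\gamma^2$.

It remains to see that $P$ almost contains $T^\circ$. Let $\Omega$ be the
set where $T<e^{-R}T^\circ$. Markov's inequality with exponent
$t=-R/(2K_1)$ gives
\[
T^\circ(\Omega)\le\zeta:=\exp\bigl(K_1-R^2/(4K_1)\bigr).
\]
Add the measure $\alpha e^{-R}T^\circ\one_\Omega$ to $P$ and normalize.
The result $P^\circ$ satisfies $P^\circ\ge\alpha^\circ T^\circ$ and
$\frac12L_1(P,P^\circ)\le\zeta$.

The algorithm uses at most $\exp(E(R+\log(2/\alpha)))$ samples. This
exponent is linear in $R$, whereas that of $\zeta$ is quadratic. With the
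polylogarithmic choice
\[
R=16K_1\bigl(E+\log(2/\alpha\delta)+1\bigr),
\]
the sample size times $\zeta$ is at most $\delta$. Except with probability
$\delta$, we may thus regard the samples as drawn from $P^\circ$. By
Theorem~\ref{thm:ordered}, some listed $Q$ is then $K'$-near $T^\circ$,
except with a further probability $\delta$. Both $K'$ and the logarithm of
the running time are still polylogarithmic, since $\log(1/\alpha^\circ)$
is. Lemma~\ref{lem:near}(b) completes the proof.\qed
\end{proof}

\subsection{Estimating the Mixture in $L_1$ Distance}
\label{sec:fit}

We now prove the main result. It also allows a fraction $\nu$ of the data
to come from an arbitrary source, where $\nu$ need not be known.

\begin{theorem}\label{thm:main}
Let $P=(1-\nu)\sum_{j=1}^k\pi_jT^j+\nu P_0$, where the $\pi_j$ are any
mixing weights, $P_0$ is any distribution on $X$, and each $T^j$ belongs
to $\TT(\gamma)\cup\BB(\Delta,\gamma)$. There is an algorithm with running
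time and sample size
\[
\exp\Bigl(\bigl(\gamma^{-\Delta}\log(nk/\epsilon\delta)\bigr)^{O(1)}\Bigr)
\]
that, with probability $1-\delta$, returns a distribution $D'$ with
$L_1(P,D')\le\epsilon+O(\sqrt\nu)$.

The distribution $D'$ can be sampled in quasi-polynomial expected time,
and equals an explicit function divided by its total mass. In
quasi-polynomial time this mass can be computed exactly if $\Delta=1$, and
estimated to any inverse quasi-polynomial relative error in general.
\end{theorem}

\begin{proof}
Let $\eta$ be a sufficiently small constant multiple of $\epsilon^2$, and
put $\alpha=\eta/k$. Call $T^j$ {\em heavy} if $(1-\nu)\pi_j\ge\alpha$.
Run the algorithms of Theorems~\ref{thm:ordered} and~\ref{thm:tree}, each
with failure probability $\delta/2k$. With probability $1-\delta/2$ we
obtain $(\gamma^2/2)$-positive networks $Q^1,\ldots,Q^M$ of in-degree
$\Delta$, such that each heavy component is $K_2$-near one of them. Here
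$K_2$ is polylogarithmic and $M$ is quasi-polynomial.

{\em A convex family that approximates $P$.}
Let the heavy component $T$ be $K_2$-near the listed network $Q$. Put
$g=\log(T/Q)$ and $p=\sum_{i<t}(g/2)^i/i!$. Then
$|e^{g/2}-p|\le2^{-t}e^{|g|}$, so
\[
\E_Q(e^{g/2}-p)^2\le4^{-t}\cdot2e^{5K_2}\le\eta^2
\]
for a suitable $t=O(K_2+\log(1/\eta))$. By Cauchy--Schwarz,
$L_1(T,Qp^2)\le\eta(2+\eta)\le3\eta$.

Let $\varphi(x)$ be the vector of indicators of all assignments to at most
$t(\Delta+1)$ variables. Its length $F$ is quasi-polynomial. The function
$g$ is a combination of indicators of assignments to at most $\Delta+1$
variables, with total absolute coefficient at most
$B=2nb^{\Delta+1}\log(2/\gamma^2)$. Hence $p=u^\top\varphi$ for a vector
$u$ with $\|u\|_2\le B^t$.

Put $\bar Q=M^{-1}\sum_lQ^l$. Let $\mathcal K$ be the convex set of
functions
\begin{equation}\label{eq:family}
f=\eta\bar Q+\sum_{l=1}^MQ^l\,\varphi^\top A_l\,\varphi ,
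\end{equation}
where the $A_l$ are positive semidefinite with total trace at most
$B^{2t}$. Replace each heavy component of $P$ by its function $Qp^2$,
drop the other components and $P_0$, and add $\eta\bar Q$. This gives
$f^*\in\mathcal K$ with $L_1(P,f^*)\le5\eta+\nu$ and $\sum_xf^*(x)\le2$.

{\em Fitting.}
We maximize the concave function
\[
\Phi(f)=\E_P\log f-\sum_xf(x)
\]
over $\mathcal K$. One draw from $P$ and one from each $Q^l$ give an
unbiased estimate of its gradient with respect to $(A_l)$. Since
$f\ge\eta\bar Q$, this estimate has norm at most $2MF/\eta$. The domain
has diameter at most $2B^{2t}$. So projected stochastic gradient
ascent~\cite{NJLS} finds, in quasi-polynomial time and with probability
$1-\delta/2$, a function $f\in\mathcal K$ whose value is within $\eta$ of
the maximum.

We analyse $f$ by the classical comparison with a midpoint
(see~\cite{vdG}). Let $y=(f^*-f)/(f^*+f)$, which takes values in $[-1,1]$,
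and let $\Theta=\sum_x(f^*-f)^2/(f^*+f)$. Using $\log a\ge1-1/a$,
\begin{align*}
\eta\ge\Phi\Bigl(\frac{f^*+f}2\Bigr)-\Phi(f)
&\ge\E_P\,y-\tfrac12\sum_x(f^*-f)\\
&\ge\sum_x\Bigl(f^*y-\tfrac12(f^*-f)\Bigr)-L_1(P,f^*)\\
&=\tfrac12\Theta-L_1(P,f^*).
\end{align*}
Thus $\Theta\le12\eta+2\nu$. By Cauchy--Schwarz,
$L_1(f^*,f)^2\le\Theta\,(4+L_1(f^*,f))$, and so
$L_1(P,f)=O(\sqrt{\eta+\nu})$. Let $D'=f/\sum_xf(x)$. Normalizing at most
doubles the error.

{\em Using the hypothesis.}
The ratio $f/\bar Q$ lies between $\eta$ and $\eta+MFB^{2t}$. We can
therefore sample $D'$ by rejection from $\bar Q$, and estimate
$\sum_xf(x)=\E_{\bar Q}[f/\bar Q]$ by averaging. When $\Delta=1$, each
matrix $\E_{Q^l}[\varphi\varphi^\top]$ can be computed exactly by dynamic
programming on a tree.\qed
\end{proof}

\subsection{Lower Bounds}
\label{sec:lower}

The parity argument of Blum et al.~\cite{BFJKMR}, whose relevance to
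mixtures is noted in~\cite{FOS,CM}, still applies under our positivity
assumption.

\begin{example}
Let $U\subseteq[n]$ have size $j$. Choose a uniformly random string in
$\{-1,1\}^U$ with product 1. Flip each of its bits with probability $1/4$,
and fill the other coordinates with uniform bits. The result is a mixture
of $k=2^{j-1}$ members of $\TT(1/4)$, none of which has an edge of
positive strength. It equals
\[
P_U(x)=2^{-n}\Bigl(1+2^{-j}\prod_{v\in U}x_v\Bigr).
\]
Distinct sets give distributions at $L_1$ distance $1/2k$, so an estimate
with error below $1/4k$ determines $U$.

A statistical query asks for the mean of a function with values in
$[-1,1]$, up to a tolerance $\lambda$. By Parseval's identity, its mean
under the uniform distribution is a valid answer for all but
$\lambda^{-2}$ of the sets $U$. Hence $\Omega(\lambda^2\binom nj)$ queries
are needed. For $k\le n$ this is $\lambda^2n^{\Omega(\log k)}$.
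\end{example}

\subsection{KL-divergence and Near-Optimal Classifiers}
\label{sec:class}

The term $\eta\bar Q$ in~(\ref{eq:family}) acts as the smoothing
of~\cite{CGG,PG}, so no further change to the hypothesis is needed.

\begin{corollary}\label{cor:kl}
When $\nu=0$, we can also obtain $I(P\|D')\le\epsilon$, within the same
time bound.
\end{corollary}

\begin{proof}
Run the algorithm with $L_1$ accuracy $\epsilon_1$, so that
$\eta=\Theta(\epsilon_1^2)$. Then $D'\ge(\eta/2)(\gamma^2/2)^n$
everywhere. At a point with $P>D'$,
\[
P\log(P/D')\le(P-D')\bigl(1+\log(1/D')\bigr).
\]
The other points contribute nothing positive, so
\[
I(P\|D')\le\epsilon_1\bigl(1+\log(2/\eta)+n\log(2/\gamma^2)\bigr).
\]
It suffices to let $\epsilon_1$ be a small constant multiple of
$(\epsilon/(n\log(2/\gamma)))^2$.\qed
\end{proof}

Now consider classification with $\ell$ labels, known class priors $g_i$,
label class distributions $D_i$, and misclassification costs in $[0,1]$.
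Theorems~1 and~2 of~\cite{PG} concern the Bayes rule for estimates $D'_i$.
If $L_1(D_i,D'_i)\le\epsilon'/g_i$ for all $i$, its expected cost is
within $\ell\epsilon'$ of optimal. If $I(D_i\|D'_i)\le\epsilon'/g_i$ for
all $i$, the negative log-likelihood risk of its posterior label
probabilities is within $\ell\epsilon'$ of optimal.

\begin{corollary}
Suppose that each $D_i$ is a mixture of at most $k$ members of
$\TT(\gamma)\cup\BB(\Delta,\gamma)$. Then in time
$\exp((\gamma^{-\Delta}\log(nk\ell/\epsilon\delta))^{O(1)})$ we can find,
with probability $1-\delta$, a classifier for which both risks are within
$\epsilon$ of optimal.
\end{corollary}

\begin{proof}
Put $\epsilon'=\epsilon/2\ell$. If $g_i\le\epsilon'/(2+n\log b)$, the
uniform distribution satisfies both conditions on $D'_i$. Examples with
any other label can be collected with polynomial overhead. To these we
apply Theorem~\ref{thm:main} and Corollary~\ref{cor:kl}, with accuracy
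$\epsilon'$ and failure probability $\delta/2\ell$. A relative error
$\lambda$ in the normalizing constants adds $O(\lambda)$ to either risk
bound, so it is enough to estimate them with $\lambda$ a small multiple of
$\epsilon$.\qed
\end{proof}

\section{Conclusion}

Mixtures of positive trees can be estimated in quasi-polynomial time even
when there are polynomially many components, each with a different
unknown structure. The resulting classifiers approach the Bayes risk.
The same is true of positive Bayesian networks of bounded in-degree with a
known order.

Three limitations remain. The exponent in the running time is polynomial
in $1/\gamma$, so our results do not settle the case of nearly
deterministic edges or very large alphabets. We have not tried to minimize
the power of the logarithm, and it is much larger than in
Section~\ref{sec:lower}. Finally, the order is needed when $\Delta\ge2$.
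A natural next case is bounded treewidth with unknown structure, which
would require a substitute for the spanning tree polytope in
Theorem~\ref{thm:structure}.

\end{document}
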